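\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{cite}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}

\title{Riccati Stability by a Single Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Answering a question of Verriest, Humpherys recently proved that a pair $(A,B)$ of real $n\times n$ matrices is Riccati-stable exactly when $A$ is Hurwitz and the covariance radius of the family $(i\omega I-A)^{-1}B$ is less than one. His proof combines the strict bounded real lemma with a duality theorem for common ellipsoidal norms. We give a short proof that invokes neither. Adapting a duality argument of Balakrishnan and Vandenberghe, we eliminate both unknowns of the Riccati inequality with one separating hyperplane, and obtain the required frequencies from the eigenvalues of a skew-symmetric matrix of order at most $n$. As a consequence, for Hurwitz $A$, the $n^2+1$ frequency--direction pairs allowed in the definition of the radius can be reduced to $n$. An example in each dimension shows that $n$ is best possible.
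\end{abstract}

\section{Introduction}

When the delay in a feedback loop is not known, one wants a stability certificate that is valid for all of its values. For the system
\[
\dot x(t)=Ax(t)+Bx(t-\tau),\qquad A,B\in\mathbb R^{n\times n},\quad n\ge1,
\]
the standard certificate is a functional $x(t)^TPx(t)+\int_{t-\tau}^tx(s)^TQx(s)\,ds$ with real symmetric $P,Q\succ0$. Its derivative along solutions is the quadratic form in $(x(t),x(t-\tau))$ with matrix
\begin{equation}\label{eq:M}
M(P,Q)=\begin{bmatrix}A^TP+PA+Q&PB\\B^TP&-Q\end{bmatrix}.
\end{equation}
The pair $(A,B)$ is \emph{Riccati-stable} if $M(P,Q)\prec0$ for some such $P$ and $Q$. The name comes from the equivalent Schur complement form $A^TP+PA+Q+PBQ^{-1}B^TP\prec0$.

Verriest \cite{Verriest2004} asked for a description of this property in which $P$ and $Q$ do not appear. Humpherys \cite[Thm.~3.1]{Humpherys2026} gave one in terms of a scalar $\rho_R(A,B)$, the covariance radius of the resolvent family
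\[
G(\omega)=(i\omega I-A)^{-1}B,\qquad\omega\in\mathbb R.
\]
His theorem states that Riccati stability holds if and only if $A$ is Hurwitz and $\rho_R(A,B)<1$. The proof removes the unknowns in two stages. The strict bounded real lemma, quoted from the literature, removes $P$ and leaves the problem of finding one metric in which every $G(\omega)$ contracts. A duality theorem, proved by strict separation and Carath\'eodory's theorem, then removes the metric.

We remove $P$ and $Q$ together. This is possible because $M$ is linear in the pair $(P,Q)$ and, by a familiar observation, the positivity constraints can be traded for the Hurwitz condition.

\begin{lemma}\label{lem:signs}
Riccati stability of $(A,B)$ holds if and only if $A$ is Hurwitz and $M(P,Q)\prec0$ for some real symmetric $P,Q$, not assumed definite.
\end{lemma}

\begin{proof}
Let $M(P,Q)\prec0$. The diagonal blocks give $Q\succ0$ and $N:=-(A^TP+PA)\succ0$. If $P\succ0$ and $Av=\lambda v$ with $v\ne0$, then $2(\operatorname{Re}\lambda)\,v^HPv=-v^HNv<0$, so $A$ is Hurwitz. (Here and below, $v^H$ is the conjugate transpose.) If $A$ is Hurwitz, then $P=\int_0^\infty e^{sA^T}Ne^{sA}\,ds\succ0$.
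\end{proof}

The question is thus whether a linear space of symmetric matrices contains a negative definite element. Section~2 recalls the covariance radius and carries out the separation. Section~3 deduces Humpherys' theorem, together with the bound of $n$ frequency--direction pairs. Section~4 shows that this bound is sharp, and Section~5 compares the two proofs.

\section{Covariance balances and separation}

We first recall the invariant of \cite[Def.~2.1 and Sec.~3]{Humpherys2026}.

\begin{definition}\label{def:rho}
Let $A$ be Hurwitz and put $\Sigma=\{G(\omega):\omega\in\mathbb R\}\cup\{0\}$. A \emph{balance at level $t\ge0$ with $m$ terms} consists of $X_1,\dots,X_m\in\Sigma$ and $z_1,\dots,z_m\in\mathbb C^n$, the $z_j$ not all zero, such that
\begin{equation}\label{eq:balance}
\sum_{j=1}^m(X_jz_j)(X_jz_j)^H\succeq t\sum_{j=1}^mz_jz_j^H.
\end{equation}
The \emph{covariance radius} $\rho_R(A,B)$ is the supremum of $\sqrt t$ over all balances with at most $n^2+1$ terms.
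\end{definition}

Since $\Sigma$ is bounded, the trace of \eqref{eq:balance} shows that the radius is finite. The link between balances and the matrices $A,B$ is the equivalence
\begin{equation}\label{eq:response}
x=G(\omega)z\quad\Longleftrightarrow\quad Ax+Bz=i\omega x.
\end{equation}
The next lemma produces a matrix version of the equation on the right, with a skew-symmetric matrix in place of $i\omega$. Besides linear algebra, it uses only the separation theorem: for disjoint nonempty convex subsets $\mathcal N,\mathcal L$ of a finite-dimensional real vector space, there is a nonzero linear functional $f$ with $\sup_{\mathcal N}f\le\inf_{\mathcal L}f$ \cite[Thm.~11.3]{Rockafellar1970}.

\begin{lemma}\label{lem:sep}
Suppose that no real symmetric $P,Q$ satisfy $M(P,Q)\prec0$. Then there are an integer $1\le m\le n$, matrices $F,W\in\mathbb R^{n\times m}$ with $\operatorname{rank}F=m$, and a skew-symmetric $K\in\mathbb R^{m\times m}$ such that
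\begin{equation}\label{eq:dual}
AF+BW=FK,\qquad FF^T\succeq WW^T.
\end{equation}
\end{lemma}

\begin{proof}
In the space of real symmetric $2n\times2n$ matrices, separate the negative definite cone from the subspace of all $M(P,Q)$ by a functional $\tr(Z\,\cdot\,)$, with $Z\ne0$ symmetric. The functional is bounded below on the subspace, so it vanishes there. It is then nonpositive on the cone, so $Z\succeq0$.

Write $Z$ as the Gram matrix of $2n$ vectors in $\mathbb R^{2n}$, and let $m\le n$ be the dimension of the span of the first $n$. The equation $\tr(ZM(0,I))=0$ says that the two diagonal blocks of $Z$ have equal trace. As $\tr Z>0$, it follows that $m\ge1$. Expressing the vectors in an orthonormal basis that begins with a basis of this span gives
\[
Z=\begin{bmatrix}F&0\\W&E\end{bmatrix}\begin{bmatrix}F&0\\W&E\end{bmatrix}^T
=\begin{bmatrix}FF^T&FW^T\\WF^T&WW^T+EE^T\end{bmatrix},
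\]
where $F,W\in\mathbb R^{n\times m}$ and $\operatorname{rank}F=m$. Put $V=AF+BW$. For all symmetric $P$ and $Q$,
\[
0=\tr\bigl(ZM(P,Q)\bigr)=\tr\bigl[P(VF^T+FV^T)\bigr]+\tr\bigl[Q(FF^T-WW^T-EE^T)\bigr].
\]
The coefficients of $P$ and $Q$ are symmetric, so both are zero. The second gives $FF^T\succeq WW^T$. The first gives $VF^T=-FV^T$, and multiplying by a right inverse of $F^T$ shows that $V=FK$ for some real $K$. Then $F(K+K^T)F^T=0$, and $K+K^T=0$ because $F$ has full column rank.
\end{proof}

The technique comes from convexity proofs of the Kalman--Yakubovich--Popov lemma; see Rantzer \cite{Rantzer1996} and, for a covariance interpretation, You and Gattami \cite{YouGattami2014}. In particular, the block triangular factorization, the skew matrix $K$, and its diagonalization below follow the proof of Balakrishnan and Vandenberghe \cite{BV2003}, in which $P$ is the only unknown. Aleksandrov and Mason \cite[Thm.~2.1]{AM2016} applied separation to the matrix \eqref{eq:M} itself, with $P$ and $Q$ positive diagonal, and obtained a criterion in terms of the separating matrix. What we add is the observation that, when $Q$ also ranges over all symmetric matrices, its coefficient already is a covariance balance.

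\section{Main characterization and support bound}

\begin{theorem}[Humpherys \cite{Humpherys2026}]\label{thm:main}
A pair $A,B\in\mathbb R^{n\times n}$ is Riccati-stable if and only if $A$ is Hurwitz and $\rho_R(A,B)<1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:signs}, both conditions imply that $A$ is Hurwitz, so we assume this throughout.

Suppose $M(P,Q)\prec0$ with $P,Q\succ0$. Choose $0<\varepsilon<1$ with $M(P,Q)\preceq-\varepsilon\operatorname{diag}(0,Q)$. For all $x,z\in\mathbb C^n$ this says
\[
2\operatorname{Re}\bigl[x^HP(Ax+Bz)\bigr]+x^HQx\le(1-\varepsilon)\,z^HQz.
\]
When $x=G(\omega)z$, the first term vanishes by \eqref{eq:response}. The case $X=0$ being trivial, we get
\begin{equation}\label{eq:contract}
(Xz)^HQ(Xz)\le(1-\varepsilon)\,z^HQz\qquad(X\in\Sigma,\ z\in\mathbb C^n).
\end{equation}
Multiplying any balance \eqref{eq:balance} by $Q$ and taking the trace gives
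\begin{equation}\label{eq:trace}
t\sum_jz_j^HQz_j\le\sum_j(X_jz_j)^HQ(X_jz_j)\le(1-\varepsilon)\sum_jz_j^HQz_j.
\end{equation}
Hence $\rho_R(A,B)^2\le1-\varepsilon<1$.

Now suppose $(A,B)$ is not Riccati-stable. Lemmas~\ref{lem:signs} and~\ref{lem:sep} supply $F,W,K$ satisfying \eqref{eq:dual}. Since $K$ is real and skew-symmetric, $\mathbb C^m$ has an orthonormal basis $u_1,\dots,u_m$ with $Ku_j=i\omega_ju_j$ and $\omega_j\in\mathbb R$. Set $x_j=Fu_j$ and $z_j=Wu_j$. Then $Ax_j+Bz_j=i\omega_jx_j$, that is, $x_j=G(\omega_j)z_j$. Each $x_j$ is nonzero because $F$ has full column rank, so each $z_j$ is nonzero. Finally, $\sum_ju_ju_j^H=I$ gives
\[
\sum_{j=1}^mx_jx_j^H=FF^T\succeq WW^T=\sum_{j=1}^mz_jz_j^H.
\]
This is a balance at level $1$ with $m\le n$ terms, so $\rho_R(A,B)\ge1$.
\end{proof}

The balance just constructed is shorter than the definition requires. Humpherys \cite[Sec.~5]{Humpherys2026} asked whether the bound $n^2+1$ can be lowered for resolvent families. Rescaling $B$ answers this question, and also recovers his ellipsoidal formula for $\rho_R$.

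\begin{corollary}\label{cor:n}
Let $A,B\in\mathbb R^{n\times n}$ with $A$ Hurwitz, and put $\rho=\rho_R(A,B)$.
\begin{enumerate}
\item[(a)] There is a balance at level $\rho^2$ with at most $n$ terms, in which each $X_j$ is of the form $G(\omega_j)$. In particular, Riccati stability fails if and only if there is a balance at level $1$ with at most $n$ such terms.
\item[(b)] With $Q$ ranging over real symmetric positive definite matrices,
\[
\rho=\inf_Q\ \sup_{\omega\in\mathbb R}\bigl\|Q^{1/2}G(\omega)Q^{-1/2}\bigr\|_2.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Definition~\ref{def:rho} gives $\rho_R(A,B/\gamma)=\rho/\gamma$ for $\gamma>0$.

(a) If $\rho=0$, take any frequency and any nonzero vector. Otherwise $(A,B/\rho)$ has radius $1$ and is not Riccati-stable. The second half of the preceding proof gives a balance for this pair at level $1$ with at most $n$ terms. The same frequencies and vectors form a balance for $(A,B)$ at level $\rho^2$. The last assertion follows from Theorem~\ref{thm:main}.

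(b) If $\gamma>\rho$, then $(A,B/\gamma)$ is Riccati-stable, and \eqref{eq:contract} gives a real $Q\succ0$ with $G(\omega)^HQG(\omega)\preceq\gamma^2Q$ for all $\omega$. Conversely, if such a $Q$ exists for some $\gamma\ge0$, then \eqref{eq:trace} holds with $\gamma^2$ in place of $1-\varepsilon$, so $\rho\le\gamma$.
\end{proof}

\section{An example in every dimension}

The following pair shows that neither assertion of Corollary~\ref{cor:n}(a) holds in general with fewer than $n$ terms.

\begin{example}\label{ex:sharp}
Let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and set
\[
S=\sum_{k=1}^{n-1}\bigl(e_{k+1}e_k^T-e_ke_{k+1}^T\bigr),\qquad A=S-I,\qquad B=I-2e_1e_1^T.
\]
Then $A$ is Hurwitz, $\rho_R(A,B)=1$, and every balance at level $1$ has at least $n$ terms.
\end{example}

\begin{proof}
The matrix $S$ is skew-symmetric, so the eigenvalues of $A$ have real part $-1$. The matrix $B$ is symmetric and orthogonal. The relation $x=G(\omega)z$ reads $Bz=x+(i\omega I-S)x$, and since $i\omega I-S$ is skew-Hermitian it implies
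\begin{equation}\label{eq:pyth}
\|z\|_2^2=\|x\|_2^2+\|(i\omega I-S)x\|_2^2.
\end{equation}
Every member of $\Sigma$ is therefore a contraction, and the trace of \eqref{eq:balance} gives $\rho_R(A,B)\le1$. For equality, take an orthonormal basis $x_1,\dots,x_n$ with $Sx_j=i\omega_jx_j$, and put $z_j=Bx_j$. Then $G(\omega_j)z_j=x_j$, and both sums in \eqref{eq:balance} equal $I$.

Now take any balance at level $1$, and write $x_j=X_jz_j$ and $C=\sum_jx_jx_j^H$. The matrix $C-\sum_jz_jz_j^H$ is positive semidefinite, while $\|x_j\|_2\le\|z_j\|_2$ makes its trace nonpositive. Hence $C=\sum_jz_jz_j^H\ne0$ and $\|x_j\|_2=\|z_j\|_2$ for every $j$. Terms with $X_j=0$ thus have $z_j=0$ and can be dropped. For the others, $X_j=G(\omega_j)$, and \eqref{eq:pyth} forces $Sx_j=i\omega_jx_j$ and so $z_j=Bx_j$. Consequently
\[
SC=\sum_ji\omega_jx_jx_j^H=CS,\qquad C=BCB.
\]
By the second identity $C$ commutes with $e_1e_1^T$, so $Ce_1=ce_1$ for a scalar $c$. By the first, $CS^ke_1=cS^ke_1$ for all $k\ge0$. The vectors $e_1,Se_1,\dots,S^{n-1}e_1$ are the columns of a triangular matrix with unit diagonal, so $C=cI$, and $c\ne0$. Thus $C$ has rank $n$, and the sum defining it has at least $n$ terms.
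\end{proof}

\section{Discussion}

The proof of Theorem~\ref{thm:main} rests on one separation in a real vector space, one Gram factorization, and the spectral theorem. The two unknowns have separate roles in it. The coefficient of $P$ gives the equation $AF+BW=FK$, which supplies the frequencies. The coefficient of $Q$ gives the inequality $FF^T\succeq WW^T$, which is the balance.

A duality proof of the bounded real lemma fixes $Q$, decomposes the separating matrix into frequency components, and keeps one component that violates the gain bound. Leaving $Q$ free and keeping all the components takes no further work. The whole characterization therefore costs about as much as a proof of the bounded real lemma alone, which is the starting point of \cite{Humpherys2026}. The later steps of that paper's proof are no longer needed: the separation from a compact convex hull, Carath\'eodory's theorem, and the passage from Hermitian to real metrics. Attainment of the supremum also follows without a compactness argument.

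The argument does depend on the form \eqref{eq:response} of the resolvent family. Humpherys' duality theorem \cite[Thm.~2.2]{Humpherys2026} is valid for every compact set of complex matrices containing zero. We recover only its resolvent case, in Corollary~\ref{cor:n}(b), and make no claim about the number of terms needed for general families.

\section*{Acknowledgments and disclosure of AI assistance}

The covariance radius and the statement of Theorem~\ref{thm:main} are due to Humpherys, and the sources of the method are named at the end of Section~2. This manuscript was prepared by the AI assistant Claude. Its proofs have not been checked in a proof assistant.

\end{document}
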